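# ROBUST GRAPH SIGNAL SAMPLING WITH MULTIPLICATIVE AND SNR-INDEPENDENT GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how to select $k$ nodes of a graph when an adversary later erases $\tau=\rho k$ of their samples. The guarantee of Güler, Jayawant, Avestimehr and Ortega for this problem contains an additive loss that grows with $\tau$. We give polynomial-time algorithms with purely multiplicative guarantees. For monotone $\alpha$-approximately submodular criteria, with $\alpha,\rho$ fixed and $k$ large, our ratio is within a factor of 3 of the best attainable with polynomially many function evaluations. This factor tends to 1 as $\alpha\to0$.

We then remove $\alpha$ altogether for the reduction in mean-squared error (MSE), assuming a flat in-band spectrum and uncorrelated noise. At every signal-to-noise ratio (SNR) and for every $\tau<k$, we obtain ratios arbitrarily close to $(1-\rho)/2$ in expectation and $(1-\rho)/5$ deterministically. If the bandwidth $d$ satisfies $\tau+d\le k/10$, we obtain the deterministic ratio $4/5-5(\tau+d)/k$.

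***Index Terms*—** Graph signal sampling, adversarial erasures, approximate submodularity, leverage scores.

## 1. INTRODUCTION

Measurements from sensor, social and biological networks can be modeled as signals on the nodes of a graph [1]. When only a few nodes can be observed, the rest of the signal must be estimated, and the error depends on which nodes are chosen. With noisy observations the usual criterion is the MSE. It is not submodular, but greedy selection can be analyzed through its approximate submodularity ratio $\alpha$ [2].

Some of the requested samples may never arrive. Güler et al. [3] therefore maximize $\phi(\mathcal S)$, the value of a $k$-set $\mathcal S$ after its worst $\tau$ erasures. Their main theorem shows that a two-stage greedy algorithm satisfies

$$\phi(\mathcal S)\ge(1-e^{-\bar\alpha})\Big(\theta\,\phi(\mathcal S^*)-\tau\frac{\beta}{\alpha}\Big).\tag{1}$$

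Here $\mathcal S^*$ is optimal, $\theta\le 1$ is a subadditivity ratio, $\beta$ is the largest value of a single node, and $\bar\alpha$ is the approximate submodularity ratio of an auxiliary worst-case function. The bound can become negative after a few erasures, however large $k$ is. The last step of the algorithm also minimizes over $\binom{k-1}{\tau}$ subsets.

The underlying max-min problem goes back to [4]. For submodular functions, the ratio $0.387$ was obtained in [5, 6] for sufficiently sublinear $\tau$. Non-submodular functions are treated in [7, 8], with bounds that involve further parameters such as curvature. Experimental design methods avoid these parameters when the budget is large compared with the dimension [9, 10], but those results concern selection without erasures.

In this work, we improve on (1) in two ways. First, Theorem 1 gives a multiplicative guarantee that depends only on $\alpha$ and $\rho=\tau/k$, and Theorem 2 shows that it is nearly optimal. For small $\alpha$, the best ratio falls from about $\alpha$ to about $\alpha^2$ as $\rho$ grows from $0$ to $\alpha$. Second, since $\alpha$ can be arbitrarily small for the MSE, we analyze this criterion directly. Theorem 3, our principal result, gives guarantees that do not depend on the graph or the noise variances. If the in-band spectrum is not flat, they are divided by its condition number.

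Several tools come from earlier work. We compare with the optimum as in [5, Lemma 2]. Algorithm 1 uses level sets in the manner of the Lovász extension [11], and Theorem 2 uses the hidden-partition method of [12, 13]. Algorithm 2 combines ridge leverage scores [14], the idea of capping leverage by reweighting [15], a variant of Barthe's convex potential [16, 17], and determinant-based exchange search [10].

Throughout, $\mathcal X+j$ and $\mathcal X-j$ denote insertion and removal of a node, and $f(j\mid\mathcal X)=f(\mathcal X+j)-f(\mathcal X)$. Vector inequalities, maxima $\vee$ and minima $\wedge$ are coordinatewise. The semidefinite order is $\preceq$, and $\mathbf 1_{\mathcal X}$ is an indicator vector.

## 2. SYSTEM MODEL

We use the model of [2, 3]. The graph has node set $\mathcal V$ with $|\mathcal V|=N$. The $N\times d$ matrix $\mathbf V_{\mathcal K}$ contains the first $d$ orthonormal Laplacian eigenvectors and has rows $\mathbf r_i^T$. The signal is $\mathbf x=\mathbf V_{\mathcal K}\tilde{\mathbf x}$, where $\tilde{\mathbf x}$ has mean zero and covariance $\boldsymbol\Lambda=\mathrm{diag}(\delta_1,\dots,\delta_d)\succ0$. The sample at node $i$ contains zero-mean noise of variance $\mu_i>0$, uncorrelated with the signal and across nodes.

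The best linear estimate from the samples in $\mathcal X$ reduces the MSE by

$$f(\mathcal X)=\mathrm{tr}\,\boldsymbol\Lambda-\mathrm{tr}\Big(\boldsymbol\Lambda^{-1}+\sum_{i\in\mathcal X}\mu_i^{-1}\mathbf r_i\mathbf r_i^T\Big)^{-1}.\tag{2}$$

Let $\kappa=\delta_{\max}/\delta_{\min}$. A flat spectrum has $\kappa=1$, which is the setting of the MSE analysis and the experiments in [3].

## 3. PROBLEM FORMULATION

Let $f$ be any non-decreasing set function with $f(\emptyset)=0$. For $0\le\tau<k$, put $m=k-\tau$ and $\rho=\tau/k$. The robust sampling problem is

$$\mathcal S^*\in\arg\max_{|\mathcal S|=k}\phi(\mathcal S),\qquad \phi(\mathcal S)=\min_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|=m}f(\mathcal A).$$

### 3.1. General criteria

Algorithm 1 keeps each selected node active just long enough for it to accumulate one unit of gain. A very valuable node is active only briefly, so later choices depend little on its survival.

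**Algorithm 1** Equal-Gain Sampling

For $i=1,\dots,k$:

1. For $t>0$, let $\mathcal R_i(t)=\{s_h:h<i,\ t_h\ge t\}$.
2. For each unselected $j$, find the least $T_j$ with $\int_0^{T_j}f(j\mid\mathcal R_i(t))\,dt=1$.
3. Select a node $s_i$ minimizing $T_j$, and set $t_i=T_{s_i}$.

Return $\mathcal S=\{s_1,\dots,s_k\}$.

Since $\mathcal R_i(t)$ takes at most $i$ values, the algorithm uses $O(Nk^2)$ evaluations of $f$. It does not need to know $\tau$ or the parameter defined next.

**Definition 1** *(Approximate submodularity [2, 3]). For $\alpha\in(0,1]$, the function $f$ is $\alpha$-approximately submodular if $f(j\mid\mathcal X)\ge\alpha f(j\mid\mathcal Y)$ whenever $\mathcal X\subseteq\mathcal Y$ and $j\notin\mathcal Y$.*

Under Definition 1, and also for (2), a node with $f(\{j\})=0$ has zero gain on every set. We discard such nodes, which makes every $T_j$ finite. We assume that more than $k$ nodes remain, since otherwise any $k$-set containing them all is optimal.

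For a $k$-set $\mathcal S$ under analysis, $\mathcal A$ denotes a worst surviving subset and $\mathcal D=\mathcal S\setminus\mathcal A$ denotes the erased nodes. We let $\mathcal B$ be any $m$-subset of $\mathcal S^*\setminus\mathcal D$. Then

$$f(\mathcal A)=\phi(\mathcal S),\qquad f(\mathcal B)\ge\phi(\mathcal S^*),\qquad \mathcal B\cap\mathcal S\subseteq\mathcal A.\tag{3}$$

**Theorem 1.** *Let $f$ be $\alpha$-approximately submodular, and put $g=\max\{\alpha-\rho,\ \alpha^2(1-\rho)\}$. For every $\tau<k$, the output of Algorithm 1 satisfies*

$$\phi(\mathcal S)\ge\frac{g}{\min\{1+g,\ \alpha+(1+\alpha)(1-\rho)\}}\,\phi(\mathcal S^*).\tag{4}$$

*Proof.* Let $L=\max_i t_i$, attained at step $i^*$, and let $\mathcal R(t)=\{s_i:t_i\ge t\}$. Set $e_i(t)=f(s_i\mid\mathcal R_i(t))$ for $t\le t_i$, and $e_i(t)=0$ otherwise. Then $f(\mathcal R(t))=\sum_ie_i(t)$. The selection rule gives

$$\int_0^Le_i(t)\,dt=1,\qquad \int_0^Lf(j\mid\mathcal R_{i^*}(t))\,dt\le1\quad(j\notin\mathcal S).\tag{5}$$

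Fix $t$ and omit it from the notation. Add the nodes of $\mathcal R\setminus\mathcal X$ to a set $\mathcal X$ in their order of selection. Each $s_i$ is added to a superset of $\mathcal R_i$, so

$$f(\mathcal X\cup\mathcal R)\le f(\mathcal X)+\frac1\alpha\sum_{s_i\in\mathcal R\setminus\mathcal X}e_i.\tag{6}$$

Taking $\mathcal X=\mathcal A\cap\mathcal R$ gives $f(\mathcal A)\ge\sum_ie_i-\alpha^{-1}\sum_{s_i\in\mathcal D}e_i$. Building $\mathcal A\cap\mathcal R$ from the empty set in selection order adds each $s_i$ to a subset of $\mathcal R_i$. Hence also $f(\mathcal A)\ge\alpha\sum_{s_i\in\mathcal A}e_i$. Integrating both bounds yields

$$Lf(\mathcal A)\ge\max\{k-\tau/\alpha,\ \alpha m\}=gk/\alpha.\tag{7}$$

Next, (3) and $\mathcal R_{i^*}\subseteq\mathcal R$ imply

$$\phi(\mathcal S^*)\le f(\mathcal A\cup\mathcal R)+\frac1\alpha\sum_{j\in\mathcal B\setminus\mathcal S}f(j\mid\mathcal R_{i^*}).\tag{8}$$

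Apply (6) with $\mathcal X=\mathcal A$ and average over $t\in(0,L]$. By (5) and (7),

$$\phi(\mathcal S^*)\le f(\mathcal A)+\frac{\tau+m}{\alpha L}\le\frac{1+g}{g}f(\mathcal A).\tag{9}$$

Alternatively, adding the nodes of $\mathcal A$ to $\mathcal R$ one at a time shows that $f(\mathcal A\cup\mathcal R)\le f(\mathcal R)+f(\mathcal A)/\alpha$. Using this in (8) gives

$$\phi(\mathcal S^*)\le\frac kL+\frac{f(\mathcal A)}\alpha+\frac m{\alpha L}\le\frac{\alpha+g/\alpha+1-\rho}{g}f(\mathcal A).\tag{10}$$

If $g=\alpha^2(1-\rho)$, then (9) and (10) give (4). Otherwise $\rho<\alpha/(1+\alpha)$, so $(1+\alpha)(1-\rho)>1$. Since $g\le\alpha$, the minimum in (4) is then $1+g$, and (9) suffices. □

The next result limits how far (4) can be improved.

**Theorem 2.** *Fix $\alpha\in(0,1]$ and a rational $\rho\in(0,1)$. Consider any randomized algorithm that accesses $f$ only through $N^{O(1)}$ evaluations. There are $\alpha$-approximately submodular instances with $k\to\infty$ and $\tau=\rho k$ on which*

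$$\mathbb E\,\phi(\mathcal S)\le\Big(\frac{g}{\max\{\alpha,1-\rho\}}+o(1)\Big)\phi(\mathcal S^*).\tag{11}$$

*Proof.* Let $N=\lceil k^{3/2}\rceil$, $b=k^{7/8}$, $c=g/\alpha$ and $\psi(t)=\min\{t,m/\alpha\}$. Assign types to the nodes independently. A node has type 3 with probability $2k/N$. Otherwise it has type 1 or 2, with conditional probabilities $1-\rho$ and $\rho$. For a set with type counts $n_1,n_2,n_3$, define

$$s=n_1+n_2+n_3+(\alpha^{-1}-1)(n_3-b)_+,\qquad z=(\rho n_1-(1-\rho)n_2-b)_+,$$

$$U=s+\frac z{1-\rho},\qquad W=s-\frac z\rho,\qquad f=c\,\psi(U)+(1-c)\,\psi(W).$$

To verify Definition 1, treat the counts as real and take right derivatives. Along $n_1$, the derivative of $(U,W)$ is $(1/(1-\rho),0)$ or $(1,1)$. Along $n_2$, it is $(0,1/\rho)$ or $(1,1)$. In both cases $(1,1)$ occurs only where $U=W$. Along $n_3$, it is $(1,1)$ or $(1/\alpha,1/\alpha)$. Thus $U$ and $W$ are non-decreasing, and

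$$\partial_1f\in\Big\{\frac c{1-\rho},1\Big\}\psi'(U),\qquad \partial_2f\in\Big\{1,\frac{1-c}\rho\Big\}\psi'(W),$$

$$\partial_3f\in\{1,1/\alpha\}\big(c\psi'(U)+(1-c)\psi'(W)\big).$$

Our choice of $c$ gives $c/(1-\rho)\in[\alpha,1]$ and $(1-c)/\rho\in[1,1/\alpha]$. Each derivative is therefore a non-negative, non-increasing function of the counts, times a coefficient that varies by a factor of at most $1/\alpha$. Integrating over unit intervals proves monotonicity and Definition 1.

By Hoeffding's inequality, a fixed set $\mathcal X$ has both of the following properties with probability $1-e^{-\Omega(k^{1/4})}$:

- $|\rho n_1-(1-\rho)n_2|\le b$;
- if $|\mathcal X|\le k/\alpha$, then $n_3\le b$.

These properties imply $f(\mathcal X)=\psi(|\mathcal X|)$. Fix the algorithm's random bits and run it with the answers $\psi(|\mathcal X|)$. Its queries and output do not depend on the types. By a union bound, they all have both properties with probability $1-o(1)$, and the run on $f$ is then identical.

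On this event the output has $n_1=m+O(b)$. It therefore contains an $m$-subset with $n_2+n_3=O(b)$, for which $U=k+O(b)$ and $W=O(b)$. Hence

$$\phi(\mathcal S)\le c\min\{k,m/\alpha\}+O(b).$$

With probability $1-o(1)$ there are also at least $k$ nodes of type 3, giving $\phi(\mathcal S^*)\ge m/\alpha-O(b)$. The ratio $\phi(\mathcal S)/\phi(\mathcal S^*)$ never exceeds 1, so its expectation is at most $c\min\{\alpha/(1-\rho),1\}+o(1)$. Some assignment of types therefore satisfies (11). □

The ratios in (4) and (11) differ by a factor of at most 3. This factor tends to 1 as $\alpha\to0$ with $\rho$ bounded away from 1.

### 3.2. The MSE criterion

By Theorem 2, a guarantee that survives as $\alpha\to0$ must use more of the structure of (2). Define

$$\mathbf a_i=\mu_i^{-1/2}\boldsymbol\Lambda^{1/2}\mathbf r_i,\qquad \mathbf M(\mathbf w)=\sum_iw_i\mathbf a_i\mathbf a_i^T,\qquad F(\mathbf M)=\mathrm{tr}\big(\mathbf M(\mathbf I+\mathbf M)^{-1}\big).$$

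The function $F$ is non-decreasing in the semidefinite order and is at most the rank of its argument. The criterion (2) equals $\mathrm{tr}(\boldsymbol\Lambda[\mathbf I-(\mathbf I+\mathbf M(\mathbf 1_{\mathcal X}))^{-1}])$, so it lies between $\delta_{\min}F(\mathbf M(\mathbf 1_{\mathcal X}))$ and $\delta_{\max}F(\mathbf M(\mathbf 1_{\mathcal X}))$. At the cost of a factor $\kappa$, we take $f(\mathcal X)=F(\mathbf M(\mathbf 1_{\mathcal X}))$ in the proofs below.

For $\epsilon,\lambda\in(0,1]$, define the potential

$$H(\mathcal X)=\min_{\mathbf w}\Big[\log\det\big(\mathbf I+\mathbf M(\mathbf w)/\epsilon\big)-\lambda\sum_{i\in\mathcal X}\log w_i\Big],\tag{12}$$

where $w_i\in(0,1]$ on $\mathcal X$ and $w_i=0$ elsewhere. The minimization attenuates any sample on which the estimate would rely too heavily.

**Algorithm 2** Leverage-Capped Exchange

Input: $\epsilon\in(0,1]$ and $\xi\in(0,1/3)$. For $p=\frac12,\ \frac12(1-\xi),\ \frac12(1-\xi)^2,\dots$:

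1. Set $\lambda=p/(1-p)$ and $\zeta=\xi p$.
2. Start from any $k$-set $\mathcal S$. Make single-node swaps, each raising $H$ by at least $\zeta/2$, until no swap raises it by more than $\zeta$.
3. Let $\Delta=\max_{j\notin\mathcal S}H(j\mid\mathcal S)$. Certify one of the following overlapping alternatives.
   - If $\Delta\le\log(1+\lambda)$, set $\mathcal S^+=\mathcal S$ and continue.
   - If $\Delta\ge\log(1+\lambda)-\zeta$, set $\mathcal S^-=\mathcal S$ and stop.

Values of $H$ accurate to $\zeta/8$ suffice for steps 2 and 3.

**Theorem 3.** *Let $f$ be the MSE reduction (2), with any graph and any noise variances, and let $0\le\tau<k$ and $\xi\in(0,1/3)$. From the output of Algorithm 2 one obtains:*

*(a) a random $k$-set with $\displaystyle\mathbb E\,\phi(\mathcal S)\ge\frac{(1-3\xi)(1-\rho)}{2\kappa}\,\phi(\mathcal S^*)$;*

*(b) a deterministic $k$-set with $\displaystyle\phi(\mathcal S)\ge\frac{(1-3\xi)(1-\rho)}{5\kappa}\,\phi(\mathcal S^*)$;*

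*(c) if $\tau+d\le k/10$ and $\xi=1/(30k)$, a deterministic $k$-set with*

$$\phi(\mathcal S)\ge\frac1\kappa\Big(\frac45-\frac{5(\tau+d)}k\Big)\phi(\mathcal S^*).$$

*Parts (a) and (b) use $\epsilon=1$, and part (c) uses $\epsilon=1/4$. The number of arithmetic operations is polynomial in $N$, $1/\xi$ and $\max_i|\log\|\mathbf a_i\||$.*

In (a), the adversary sees the chosen set before erasing. The proof uses the quantities

$$u_i(\mathbf w)=\mathbf a_i^T\Big(\epsilon\mathbf I+\sum_{j\ne i}w_j\mathbf a_j\mathbf a_j^T\Big)^{-1}\mathbf a_i,$$

$$\ell_i(\mathbf w)=w_i\mathbf a_i^T(\epsilon\mathbf I+\mathbf M(\mathbf w))^{-1}\mathbf a_i=\frac{w_iu_i(\mathbf w)}{1+w_iu_i(\mathbf w)},$$

for $\mathbf w\in[0,1]^{\mathcal V}$. The $\ell_i$ are ridge leverage scores. We need five of their properties.

**(P1)** Both $u_i$ and $\ell_i$ are non-increasing in $w_j$ for $j\ne i$.

**(P2)** The sum $\sum_i\ell_i(\mathbf w)=F(\mathbf M(\mathbf w)/\epsilon)$ is non-decreasing in $\mathbf w$ and is at most $d$.

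**(P3)** Setting $w_j$ to zero multiplies each other $\ell_i$ by at most $1+w_ju_j(\mathbf w)$. This follows from $\mathbf a_j\mathbf a_j^T\preceq u_j(\mathbf w)(\epsilon\mathbf I+\sum_{h\ne j}w_h\mathbf a_h\mathbf a_h^T)$.

**(P4)** $f(\mathcal X)\ge\epsilon\sum_{i\in\mathcal X}\ell_i(\mathbf w)$. Indeed, for $\mathbf M'=\mathbf M(\mathbf w\wedge\mathbf 1_{\mathcal X})$ we have $f(\mathcal X)\ge F(\mathbf M')$ and $(\mathbf I+\mathbf M')^{-1}\succeq\epsilon(\epsilon\mathbf I+\mathbf M(\mathbf w))^{-1}$.

**(P5)** $F(\mathbf M(\mathbf w\vee\mathbf 1_{\mathcal X}))\le f(\mathcal X)+\sum_{i\notin\mathcal X}\ell_i(\mathbf w)$. To see this, expand the trace on the left node by node. The inverse in it is dominated by both $(\mathbf I+\mathbf M(\mathbf 1_{\mathcal X}))^{-1}$ and $(\epsilon\mathbf I+\mathbf M(\mathbf w))^{-1}$.

In the next two lemmas, $\lambda$ is fixed and $p=\lambda/(1+\lambda)$.

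**Lemma 1.**

*(i) Problem (12) has a unique minimizer $\mathbf w^{\mathcal X}$. For $i\in\mathcal X$ we have $\ell_i(\mathbf w^{\mathcal X})\le\lambda$, with equality if $w_i^{\mathcal X}<1$.*

*(ii) $H$ is submodular, and $\mathbf w^{\mathcal X}\le\mathbf w^{\mathcal Y}$ whenever $\mathcal X\subseteq\mathcal Y$.*

*(iii) Suppose that $j\notin\mathcal X$ and $H(j\mid\mathcal X)\le\log(1+\eta)$, where $0\le\eta\le\lambda$. Then every $\mathcal Y\supseteq\mathcal X+j$ satisfies $w_j^{\mathcal Y}=1$, $u_j(\mathbf w^{\mathcal Y})\le\eta$ and $\ell_j(\mathbf w^{\mathcal Y})\le p$.*

*Proof.* (i) Put $t_i=\log w_i\le0$. By the Cauchy–Binet formula, the determinant is $\sum_{\mathcal J\subseteq\mathcal X}c_{\mathcal J}\exp(\sum_{i\in\mathcal J}t_i)$ with $c_{\mathcal J}\ge0$. The coefficients of the empty set and the singletons are positive, so the objective is strictly convex in $\mathbf t$. It diverges if any $t_i\to-\infty$, and its partial derivatives are $\ell_i-\lambda$. The optimality conditions give the claim.

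(ii) The mixed derivatives of the log-determinant in $\mathbf w$ are $-(\mathbf a_i^T(\epsilon\mathbf I+\mathbf M(\mathbf w))^{-1}\mathbf a_j)^2\le0$. Hence replacing $\mathbf w^{\mathcal X},\mathbf w^{\mathcal Y}$ by their maximum and minimum does not increase the sum of the two log-determinants. The new supports are $\mathcal X\cup\mathcal Y$ and $\mathcal X\cap\mathcal Y$, and the total penalty is unchanged. This proves submodularity. When $\mathcal X\subseteq\mathcal Y$, it also shows that $\mathbf w^{\mathcal X}\wedge\mathbf w^{\mathcal Y}$ is a minimizer for $\mathcal X$, and so equals $\mathbf w^{\mathcal X}$.

(iii) Let $\mathbf w=\mathbf w^{\mathcal X+j}$. Deleting coordinate $j$ gives a feasible vector for $\mathcal X$, so $H(j\mid\mathcal X)\ge\log(1+w_ju_j(\mathbf w))$. Thus $w_ju_j(\mathbf w)\le\eta$ and $\ell_j(\mathbf w)\le p<\lambda$. Part (i) forces $w_j=1$. Part (ii) and (P1) extend these conclusions to $\mathcal Y$. □

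The next lemma turns large marginal potentials into a lower bound on every leverage score. By (P4), this protects all subsets at once.

**Lemma 2.** *Let $0\le\eta\le\lambda$ and $\omega\ge0$. Suppose that $H(i\mid\mathcal X-i)\ge\log(1+\eta)-\omega$ for all $i\in\mathcal X$. Then some non-negative $\underline{\mathbf w}\le\mathbf w^{\mathcal X}$ satisfies, for every $i\in\mathcal X$,*

$$\ell_i(\underline{\mathbf w})\ge\frac{\eta}{1+\eta}-\omega,\qquad\text{and}\qquad \ell_i(\underline{\mathbf w})\ge p\ \text{ if }\ \underline w_i<1.$$

*Proof.* Let $v_i=u_i(\mathbf w^{\mathcal X-i})$. Appending weight 1 to $\mathbf w^{\mathcal X-i}$ shows that $H(i\mid\mathcal X-i)\le\log(1+v_i)$. Define $\mathbf z^i$ by appending instead the weight $\min\{1,\lambda/v_i\}$, and put $\underline{\mathbf w}=\bigwedge_{i\in\mathcal X}\mathbf z^i$.

If $w_i^{\mathcal X}<1$, then Lemma 1 and (P1) give $\lambda=\ell_i(\mathbf w^{\mathcal X})\le w_i^{\mathcal X}v_i$. So in all cases $\underline w_i\le z_i^i\le w_i^{\mathcal X}$.

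Suppose first that $\underline w_i=z_i^i$. By (P1), $\ell_i(\underline{\mathbf w})\ge\ell_i(\mathbf z^i)=v/(1+v)$, where $v=\min\{v_i,\lambda\}$. We have $\log(1+v)\ge\log(1+\eta)-\omega$, and $1-e^{-t}$ is increasing and 1-Lipschitz on $t\ge0$. This gives the first bound. If $\underline w_i<1$, then $v=\lambda$, which gives the second.

Otherwise $\underline w_i=z_i^j<1$ for some $j\ne i$. Then $\ell_i(\mathbf w^{\mathcal X-j})=\lambda$. Since $z_j^jv_j\le\lambda$, (P1) and (P3) give $\ell_i(\underline{\mathbf w})\ge\ell_i(\mathbf z^j)\ge\lambda/(1+\lambda)=p$. This implies both bounds. □

The constant $4/5$ comes from a trace inequality.

**Lemma 3.** *For positive semidefinite $\mathbf P,\mathbf Q,\mathbf T$,*

$$F(\mathbf P+\mathbf Q)\le\tfrac54F(\mathbf P+\mathbf T)+\mathrm{tr}\big((\mathbf I+4\mathbf T)^{-1}(\mathbf Q-\mathbf T)\big).$$

*Proof.* For symmetric $\mathbf Z$ and $\mathbf M\succeq0$,

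$$F(\mathbf M)\le\mathrm{tr}\big((\mathbf I-\mathbf Z)^2\big)+\mathrm{tr}(\mathbf Z^2\mathbf M),$$

because the difference is $\|(\mathbf I+\mathbf M)^{1/2}\mathbf Z-(\mathbf I+\mathbf M)^{-1/2}\|_F^2$. Applying this to $\mathbf P+\mathbf Q$ and to $4\mathbf T$ gives

$$F(\mathbf P+\mathbf Q)+\tfrac14F(4\mathbf T)\le\mathrm{tr}\big(\tfrac54(\mathbf I-\mathbf Z)^2+\mathbf Z^2(\mathbf P+\mathbf T)\big)+\mathrm{tr}(\mathbf Z^2\mathbf Q).\tag{13}$$

Let $z(t)=(1+4t)^{-1/2}$ for $0\le t\le2$, and $z(t)=(1+t)^{-1}$ for $t>2$. Then $z(t)^2\le(1+4t)^{-1}$. Moreover,

$$\tfrac54(1-z)^2+z^2t\le\tfrac54\cdot\frac t{1+t}.\tag{14}$$

For $t>2$, the right side minus the left is $t/(4(1+t)^2)$. For $t\le2$, it is

$$\frac{(1-z)\big(1+3(2z-1)^3\big)}{8(1+3z^2)},$$

which is non-negative because $z\in[1/3,1]$.

Take $\mathbf Z=z(\mathbf P+\mathbf T)$. By (14), the first trace in (13) is at most $\frac54F(\mathbf P+\mathbf T)$. Also $\mathbf Z^2\preceq(\mathbf I+4\mathbf P+4\mathbf T)^{-1}\preceq(\mathbf I+4\mathbf T)^{-1}$. The identity $\frac14F(4\mathbf T)=\mathrm{tr}((\mathbf I+4\mathbf T)^{-1}\mathbf T)$ completes the proof. □

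*Proof of Theorem 3.*

**Running time.** By Lemma 1(iii), the algorithm continues past a level only if

$$\lambda\ge\frac{\min_j\|\mathbf a_j\|^2}{1+\sum_i\|\mathbf a_i\|^2}.$$

So there are polynomially many levels. The weights $w_i=\min\{1,\epsilon\lambda/\|\mathbf a_i\|^2\}$ show that

$$0\le H(\mathcal X)\le\lambda\sum_{i\in\mathcal X}\Big(1+\Big(\log\frac{\|\mathbf a_i\|^2}{\epsilon\lambda}\Big)_+\Big).$$

Since $\zeta\ge\xi\lambda/2$, each level has polynomially many swaps. The same estimate confines $\log\mathbf w^{\mathcal X}$ to a box of polynomial size. Evaluating $H$ is thus a convex minimization over such a box, with partial derivatives in $[-1,1]$. The ellipsoid method solves it to the required accuracy in polynomial time.

**The two candidate sets.** After step 2, submodularity gives $H(j\mid\mathcal S)\le H(j\mid\mathcal S-i)\le H(i\mid\mathcal S-i)+\zeta$ for $i\in\mathcal S$ and $j\notin\mathcal S$. Hence

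$$H(i\mid\mathcal S-i)\ge\Delta-\zeta\qquad(i\in\mathcal S).\tag{15}$$

Let $p'$ be the level at which the algorithm stops. Apply Lemma 2 at that level, with $\eta=\lambda$ and $\omega=2\zeta$. It supplies weights under which every node of $\mathcal S^-$ has leverage at least $(1-2\xi)p'$.

Suppose that $p'=1/2$. For $\epsilon=1$, (P4) gives $\phi(\mathcal S^-)\ge(1-2\xi)m/2$. Since $\phi(\mathcal S^*)\le m$, the set $\mathcal S^-$ proves (a) and (b). Under the assumptions of (c), (P2) rules this case out.

From now on, $p=p'/(1-\xi)$, and $\lambda,\zeta,\Delta,H$ refer to this level, which produced the final $\mathcal S^+$. Note that $\lambda\le2p$. The leverage bound for $\mathcal S^-$, with (P4) and (P2), gives

$$f(\mathcal X)\ge\epsilon(1-3\xi)p|\mathcal X|\quad(\mathcal X\subseteq\mathcal S^-),\qquad (1-3\xi)pk\le d.\tag{16}$$

**Part (a).** Apply (3) to $\mathcal S^+$ and let $\mathbf w=\mathbf w^{\mathcal S^+\cup\mathcal B}$. By Lemma 1, nodes of $\mathcal B\setminus\mathcal S^+$ have weight 1 and leverage at most $p$. Nodes of $\mathcal D$ have leverage at most $\lambda$. Since $\mathbf 1_{\mathcal B}\le\mathbf w\vee\mathbf 1_{\mathcal A}$, (P5) yields

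$$\phi(\mathcal S^*)\le\phi(\mathcal S^+)+\lambda\tau+pm\le\phi(\mathcal S^+)+p(k+\tau).$$

Return $\mathcal S^+$ with probability $m/(2k)$, and $\mathcal S^-$ with probability $(k+\tau)/(2k)$. By (16),

$$\mathbb E\,\phi(\mathcal S)\ge(1-3\xi)\frac m{2k}\big(\phi(\mathcal S^+)+p(k+\tau)\big)\ge(1-3\xi)\frac m{2k}\phi(\mathcal S^*).$$

**Part (b).** Estimate the marginals $H(i\mid\mathcal S^+-i)$. Form a set $\mathcal C\subseteq\mathcal S^+$ containing every node whose marginal exceeds $\log(1+\lambda)$, and only nodes whose marginal is at least $\log(1+\lambda)-\zeta$. Extend $\mathcal C$ to a $k$-set $\mathcal S$ using nodes of $\mathcal S^-$, and apply (3) to $\mathcal S$.

By submodularity, Lemma 2 applies to $\mathcal C$ with $\eta=\lambda$ and $\omega=\zeta$. So $f(\mathcal X)\ge(1-\xi)p|\mathcal X|$ for $\mathcal X\subseteq\mathcal C$. One of $\mathcal C$ and $\mathcal S^-$ contains at least half of $\mathcal A$, and therefore

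$$f(\mathcal A)\ge(1-3\xi)pm/2.$$

Let $\mathbf w=\mathbf w^{\mathcal S^+\cup\mathcal B}$. By Lemma 1(iii), every node of $(\mathcal S^+\cup\mathcal B)\setminus\mathcal C$ has weight 1 and leverage at most $p$. Also $\mathcal B\cap\mathcal C\subseteq\mathcal A$ and $|\mathcal C\setminus\mathcal A|\le\min\{\tau,|\mathcal C|\}$. Hence (P5) gives

$$\begin{aligned}\phi(\mathcal S^*)&\le f(\mathcal A)+2p|\mathcal C\setminus\mathcal A|+p(k-|\mathcal C|+m)\\&\le f(\mathcal A)+2pk\le\frac{5k}{(1-3\xi)m}f(\mathcal A).\end{aligned}$$

**Part (c).** Return $\mathcal S=\mathcal S^+$, and let $\eta=e^\Delta-1\in[0,\lambda]$. By (15), Lemma 2 supplies $\underline{\mathbf w}$ for $\mathcal S$, with $\omega=\zeta$. Define

$$\bar w_i=\max_{j\notin\mathcal S}w_i^{\mathcal S+j}\quad(i\in\mathcal S),\qquad \bar w_i=0\quad(i\notin\mathcal S).$$

Then $\bar{\mathbf w}\ge\mathbf w^{\mathcal S}\ge\underline{\mathbf w}$, and

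$$u_j(\bar{\mathbf w})\le\eta\quad(j\notin\mathcal S),\qquad \ell_i(\bar{\mathbf w})\le\lambda(1+\lambda)\quad(i\in\mathcal S).\tag{17}$$

The first bound follows from Lemma 1(iii) and (P1). For the second, choose $j$ attaining the maximum that defines $\bar w_i$. Start from $\ell_i(\mathbf w^{\mathcal S+j})\le\lambda$, remove $j$ using (P3), and raise the other weights using (P1).

Apply Lemma 3 to

$$\mathbf T=\mathbf M(\bar{\mathbf w}),\quad \mathbf P=\sum_{i\in\mathcal A}(1-\bar w_i)\mathbf a_i\mathbf a_i^T,\quad \mathbf Q=\sum_{i\in\mathcal B\cap\mathcal S}\bar w_i\mathbf a_i\mathbf a_i^T+\sum_{j\in\mathcal B\setminus\mathcal S}\mathbf a_j\mathbf a_j^T.$$

Here $\mathbf P+\mathbf Q\succeq\mathbf M(\mathbf 1_{\mathcal B})$ and $\mathbf P+\mathbf T=\mathbf M(\bar{\mathbf w}\vee\mathbf 1_{\mathcal A})$. Also $(\mathbf I+4\mathbf T)^{-1}=\frac14(\epsilon\mathbf I+\mathbf T)^{-1}$. Put $\mathcal J=\mathcal A\setminus\mathcal B$, so that $\mathcal S\setminus\mathcal B=\mathcal D\cup\mathcal J$ and $|\mathcal J|=|\mathcal B\setminus\mathcal S|$. Using (P5) and (17), we obtain

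$$\phi(\mathcal S^*)\le\frac54f(\mathcal A)+\sum_{i\in\mathcal D}\ell_i(\bar{\mathbf w})+\frac14\sum_{i\in\mathcal J}\big(\eta-\ell_i(\bar{\mathbf w})\big).\tag{18}$$

By (P2), the last sum is at most

$$\sum_{i\in\mathcal J}\big(\eta-\ell_i(\underline{\mathbf w})\big)+\sum_{i\in\mathcal S\setminus\mathcal J}\big(\ell_i(\bar{\mathbf w})-\ell_i(\underline{\mathbf w})\big).$$

By Lemma 2, each term of the first sum is at most $\eta^2+\zeta\le\lambda^2+\xi\lambda$. A term of the second sum is non-positive if $\underline w_i=1$, by (P1). Otherwise it is at most $\lambda(1+\lambda)-p\le2\lambda^2$. Thus (18) becomes

$$\phi(\mathcal S^*)\le\frac54f(\mathcal A)+\lambda k\Big((1+\lambda)\rho+\frac\lambda2+\frac\xi4\Big).\tag{19}$$

It remains to bound $\lambda$. Write $(1-3\xi)p=q\lambda$, where $q=(1-3\xi)(1-p)$. By (16), $q\ge1-3\xi-d/k$, so

$$q(1-\rho)\ge1-3\xi-(\tau+d)/k\ge4/5.$$

Using (16) again gives

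$$\lambda\le\frac{5d}{4k}\le\frac18,\qquad \phi(\mathcal S^*)\ge\phi(\mathcal S^-)\ge\frac{q\lambda m}4\ge\frac{\lambda k}5.$$

Substituting in (19), we conclude that

$$\frac{f(\mathcal A)}{\phi(\mathcal S^*)}\ge\frac45-\frac92\rho-\frac{5d}{2k}-\xi\ge\frac45-\frac{5(\tau+d)}k.\qquad\square$$

## 4. PERFORMANCE EVALUATIONS

Our evaluations are analytical and compare proved guarantees.

We first consider the setting of [3], where $\boldsymbol\Lambda=\sigma_x^2\mathbf I$ and all nodes have SNR $\gamma=\sigma_x^2/\mu_i$. Since $\sum_i\|\mathbf r_i\|^2=d$, we have $\beta\ge\sigma_x^2\gamma d/(N+\gamma d)$, while $\phi(\mathcal S^*)\le\sigma_x^2d$. Hence (1) is non-positive for every $k$ once $\tau\ge d+N/\gamma$. For the values $N=100$, $d=5$, $\gamma=100$ used there, this happens by $\tau=6$. Theorem 3(a) and (b) remain positive for every $\tau<k$.

When $\kappa=1$ and $\tau+d\le k/30$, the ratio in Theorem 3(c) exceeds $1-1/e$. That is the limit for general submodular functions with polynomially many evaluations, even without erasures [18].

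Such guarantees cannot come from a better estimate of $\alpha$. On an $N$-node path with $d=2$ and $\boldsymbol\Lambda=\mathbf I$, three consecutive nodes have pairwise independent rows at angles $O(1/N)$. Choose their noise variances so that $\|\mathbf a_1\|^2=N$, and let $\|\mathbf a_2\|,\|\mathbf a_3\|\to\infty$. In the limit, $f(3\mid\{1\})=O(1/N)$ and $f(3\mid\{1,2\})=1-O(1/N)$. So $\alpha$ can be arbitrarily small even for a flat spectrum.

Next, we consider general criteria. For $\tau=o(k/\log k)$, the asymptotic ratio in [7] is $\theta(1-e^{-\gamma'})/(2-e^{-\gamma'})$, where $\gamma'$ is the weak submodularity ratio. Both $\theta$ and $\gamma'$ can be of order $\alpha$, as for $f(\mathcal X)=|\mathcal X|+(\alpha^{-1}-1)(|\mathcal X|-1)_+$. That bound is then of order $\alpha^2$, whereas Theorem 1 gives $\alpha/(1+\alpha)-o(1)$ for all $\tau=o(k)$. The non-submodular ratio in [8] is $(1-c_f)^3$, where $c_f$ is the total curvature, and it is at most $\alpha^3$.

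Our guarantees concern new algorithms, and they are not larger than the earlier bounds on every instance. At $\tau=0$, for example, ordinary greedy selection achieves $1-e^{-\alpha}$, which exceeds (4). As in [3], our MSE ratios refer to the reduction (2) rather than to the residual error.

## 5. CONCLUSION

We gave polynomial-time algorithms for robust graph sampling whose guarantees have no additive loss. For approximately submodular criteria, the ratio is optimal within a factor of 3 among algorithms using polynomially many evaluations, for fixed $\alpha,\rho$ and large $k$. For the MSE reduction with a flat spectrum, a constant multiple of $1-\tau/k$ is attainable at every SNR. The ratio approaches $4/5$ when $\tau+d=o(k)$. We have not shown that the constants in Theorem 3 are optimal.

## 6. REFERENCES

[1] D. I. Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Processing Magazine*, vol. 30, no. 3, 2013.

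[2] L. F. O. Chamon and A. Ribeiro, "Greedy sampling of graph signals," *IEEE Transactions on Signal Processing*, vol. 66, no. 1, 2018.

[3] B. Güler, A. Jayawant, A. S. Avestimehr, and A. Ortega, "Robust graph signal sampling," in *ICASSP*, 2019.

[4] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *Journal of Machine Learning Research*, vol. 9, 2008.

[5] J. B. Orlin, A. S. Schulz, and R. Udwani, "Robust monotone submodular function maximization," *Mathematical Programming*, vol. 172, 2018.

[6] I. Bogunovic, S. Mitrović, J. Scarlett, and V. Cevher, "Robust submodular maximization: A non-uniform partitioning approach," in *ICML*, 2017.

[7] I. Bogunovic, J. Zhao, and V. Cevher, "Robust maximization of non-submodular objectives," in *AISTATS*, 2018.

[8] V. Tzoumas, A. Jadbabaie, and G. J. Pappas, "Resilient non-submodular maximization over matroid constraints," arXiv:1804.01013, 2018.

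[9] M. Dereziński, F. Liang, and M. W. Mahoney, "Bayesian experimental design using regularized determinantal point processes," arXiv:1906.04133, 2019.

[10] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, "Combinatorial algorithms for optimal design," in *COLT*, 2019.

[11] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[12] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *ACM EC*, 2008.

[13] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM Journal on Computing*, vol. 40, no. 6, 2011.

[14] A. El Alaoui and M. W. Mahoney, "Fast randomized kernel ridge regression with statistical guarantees," in *NIPS*, 2015.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," in *ITCS*, 2015.

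[16] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, vol. 134, 1998.

[17] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *COLT*, 2013.

[18] G. L. Nemhauser and L. A. Wolsey, "Best algorithms for approximating the maximum of a submodular set function," *Mathematics of Operations Research*, vol. 3, no. 3, 1978.
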